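# When Can Tuning a Kernel Make Unseen Data Pile? A Square-Root Law for Radial Kernels under Critical Spikes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study binary classification with a fixed training sample of size $N$, a dimension $p\to\infty$, and $r$ directions of within-class variance of order $p$. In this setting, no score in the empirical span of a fixed Gaussian kernel makes test data pile. We ask how much of this obstruction remains when the bandwidth and shape of the kernel can be tuned. For classes that differ only in residual variance, the Gaussian span admits test piling exactly when $N\ge (r+1)(r+2)/2$ and the dimension-scaled bandwidth satisfies $1\ll\tau\ll\sqrt p$. We find the order of the best class-distance-normalized variance at every bandwidth. It is a sawtooth function with minimum $p^{-1/2}$. No radial kernel improves on this rate or sample size, even with oracle tuning, whereas a quadratic kernel attains $p^{-1}$. We also determine the optimal rate for general mean and variance gaps, and the smoothness that Matérn kernels need.

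## 1 Introduction

In high-dimension, low-sample-size (HDLSS) classification (Hall et al., 2005), a score can send all training observations of each class to one point (Ahn & Marron, 2010). Prediction depends on whether independent test observations also pile. Linear scores can achieve this under strong covariance spikes when the class means are well separated (Chang et al., 2021; Kim et al., 2022; 2024).

Anonymous (2026) developed the kernel version of this theory. Under weak spikes, the Gaussian kernel separates classes that differ only in residual variance. Under critical spikes, whose variance is of order $p$, every unit-norm function in its empirical span retains positive test variance. That work restores piling by projecting out a spike subspace estimated from a growing unlabeled sample. Its obstruction, however, concerns one kernel at a fixed bandwidth. We ask: *can tuning the kernel take the place of the additional data, and how tightly can the best tuned kernel pile test observations?*

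Gaussian bandwidth selection for HDLSS data has been studied without critical spikes (Nakayama et al., 2020; 2021). With such spikes, the corrected classifiers of Ishii et al. (2022) and Nakayama (2026) obtain consistency from growing samples. A separate literature shows that kernel methods approach polynomial or spline methods in the *flat limit* of large bandwidth (Driscoll & Fornberg, 2002; Barthelmé et al., 2023). Donhauser et al. (2021) use this limit in lower bounds for high-dimensional regression. Our constructions use flat-limit expansions, but bandwidth and dimension must grow together: for classes that differ only in variance, taking either limit first prevents piling.

We first determine the performance of the Gaussian span at every bandwidth and construct a piling score from the training sample alone (Section 3). We then optimize over all radial kernels and obtain matching upper and lower bounds (Section 4). The lower bound is in the spirit of the uncertainty relation between accuracy and stability in radial interpolation (Schaback, 1995). Its proof borrows Fourier localization and diagonal dominance from that subject (Narcowich & Ward, 1991), and produces constants that do not depend on the kernel.

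## 2 Piling in the Empirical Span

### 2.1 A critically spiked feature model

We observe $n_k\ge2$ training vectors from class $k\in\{1,2\}$, generated as

$$X_{k,i}=\mu_k+\sqrt p\,U\xi_{k,i}+\sigma_k\varepsilon_{k,i}, \tag{1}$$

where $U\in\mathbb R^{p\times r}$ has orthonormal columns and $r\ge1$. The pooled sample $(X_j,y_j)_{j=1}^N$ generates the $\sigma$-field $\mathcal F_p$. An independent class-$k$ test observation is denoted by $X_{k,0}$.

**Assumption 1 (Feature model).** The integers $r,n_1,n_2$ are fixed, and all factors and residuals are independent. The residuals have law $N_p(0,I_p)$. The factors have a fixed class-dependent law with a continuous, everywhere positive density and finite moments of all orders. As $p\to\infty$, both $U^\top\mu_k/\sqrt p$ and $\|\mu_k\|^2/p$ converge, and $\sigma_k^2$ converges to a positive limit.

This is the critical model of Anonymous (2026), with the spherical Gaussian residuals used in its experiments. Outside the spike subspace, the classes differ through

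$$\Delta=\|(I-UU^\top)(\mu_1-\mu_2)\|^2/p,\qquad \delta=|\sigma_1^2-\sigma_2^2|.$$

Both gaps are bounded, and either may tend to zero.

### 2.2 Radial kernels and test piling

By the theorem of Schoenberg (1938), a continuous function of distance is positive semidefinite in every dimension if and only if it is a mixture of Gaussian profiles. We therefore call

$$\mathsf k_\rho(X,X')=\int_{[0,\infty)}\exp\{-t\|X-X'\|^2/(2p)\}\,\rho(dt) \tag{2}$$

a *radial kernel* whenever $\rho$ is a finite positive measure. A unit mass at $t=1/\tau$ gives the Gaussian kernel $\mathsf g_\tau$.

The empirical span of a kernel $\mathsf k$ consists of the scores $f=\sum_j\alpha_j\mathsf k(X_j,\cdot)$. Let $m_k$ and $C_k$ be the mean and variance of $f(X_{k,0})$ given $\mathcal F_p$. We measure piling by the class-distance-normalized variance (CDNV) of Galanti et al. (2022):

$$\mathcal V(f)=\frac{C_1+C_2}{2(m_1-m_2)^2},\qquad \mathcal V^\star(\mathsf k)=\min\Big\{1,\ \inf_{\alpha}\mathcal V(f)\Big\},$$

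with $\mathcal V(f)=\infty$ if $m_1=m_2$.

A sequence of spans *admits test piling* if $\mathcal V^\star\to0$ in probability. This means that some score, after an affine rescaling, concentrates at two distinct points in conditional mean square. We impose no norm constraint, since rescaling a unit-norm score amounts to multiplying the kernel by a constant.

We write $A\asymp_{\mathbb P}B$ if, for every $\gamma>0$, there is a $C$ such that $C^{-1}B\le A\le CB$ with probability at least $1-\gamma$ for all large $p$. A *uniform* statement uses one event and one constant for all parameter values, so it covers data-dependent tuning.

## 3 Piling with a Growing Gaussian Bandwidth

### 3.1 The bandwidth window

Define

$$N_\star=\binom{r+2}{2},\qquad \ell_N=\max\Big\{\ell\in\mathbb Z_{\ge0}:\binom{r+2\ell}{r}\le N\Big\}.$$

**Theorem 1 (The Gaussian span at every bandwidth).** *Suppose Assumption 1 holds with $\Delta=0$ and $\delta>0$. Uniformly in $\tau>0$,*

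$$\mathcal V^\star(\mathsf g_\tau)\asymp_{\mathbb P}\min\left\{1,\ \frac1{\delta^2}\min_{0\le\ell\le\ell_N}\Big(\tau^{-2\ell}+\frac{\tau^{2\ell}}p\Big)\right\}. \tag{3}$$

*In particular, if $\delta$ is bounded away from zero, a sequence of bandwidths admits test piling if and only if*

$$N\ge N_\star,\qquad \tau\to\infty,\qquad \tau/\sqrt p\to0.$$

A fixed sample can thus overcome the critical-spike obstruction. With two spikes, six observations are necessary and sufficient.

For fixed $\delta$, the order in (3) falls to $p^{-1/2}$ at each bandwidth $p^{1/(4\ell)}$, $1\le\ell\le\ell_N$. Between consecutive minima it rises to $p^{-\ell/(2\ell+1)}$, at $\tau=p^{1/(4\ell+2)}$. A larger fixed sample adds optimal bandwidths but leaves the optimal rate unchanged (Table 1).

| Bandwidth $\tau$ | $1$ | $p^{1/8}$ | $p^{1/6}$ | $p^{1/4}$ | $\ge p^{1/2}$ |
|---|---|---|---|---|---|
| $N\le5$ | $1$ | $1$ | $1$ | $1$ | $1$ |
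| $6\le N\le14$ | $1$ | $p^{-1/4}$ | $p^{-1/3}$ | $p^{-1/2}$ | $1$ |
| $N\ge15$ | $1$ | $p^{-1/2}$ | $p^{-1/3}$ | $p^{-1/2}$ | $1$ |

Table 1: Order of the best Gaussian-span CDNV for $r=2$, $\Delta=0$ and fixed $\delta>0$.

### 3.2 Constructing the score from training data

Let $z=U^\top X/\sqrt p$. On class $k$, a Gaussian score is approximately

$$e^{-\sigma_k^2/(2\tau)}\,e^{-\|z\|^2/(2\tau)}\sum_j\beta_je^{z^\top z_j/\tau},$$

where $z_j$ are the training spike coordinates and $\beta_j$ are rescaled coefficients. The dependence on $z$ would cancel if the signed weights $\beta_j$ integrated like the law $N_r(0,\tau I_r)$. Matching its moments through degree $2\ell$ leaves the first error in (3). The required weights have size $\tau^\ell$ and amplify the residual noise, which gives the second error.

The spike coordinates are unobserved, but only their configuration up to a rigid motion is needed. Given $r$, $\ell$ and $\tau$, we proceed as follows. The first two steps combine noise reduction (Yata & Aoshima, 2012) with classical scaling.

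1. Form $\Gamma=(X_i^\top X_j/p)_{i,j}$. Let $\hat\sigma_k^2$ be the $(n_k-1)$th largest eigenvalue of its doubly centered class-$k$ block.
2. Doubly center $\Gamma-\operatorname{diag}(\hat\sigma^2_{y_j})$. Write the sum of its $r$ leading spectral components as $(\hat z_i^\top\hat z_j)_{i,j}$, with $\hat z_j\in\mathbb R^r$.
3. With $\zeta\sim N_r(0,I_r)$, let $\beta$ be the minimum-norm solution of $\sum_j\beta_j\pi(\hat z_j)=\mathbb E\pi(\sqrt\tau\zeta)$ for all polynomials $\pi$ of degree at most $2\ell$.
4. Set $\hat f=\sum_j\beta_j\exp\{(\|\hat z_j\|^2+\hat\sigma_{y_j}^2)/(2\tau)\}\,\mathsf g_\tau(X_j,\cdot)$.

**Proposition 1 (Test piling without auxiliary data).** *Suppose Assumption 1 holds with $\Delta=0$ and $n_1,n_2\ge r+2$, and let $1\le\ell\le\ell_N$. The construction is defined with probability tending to one and, uniformly in $\tau\ge1$,*

$$\tau^2\,\mathbb E\big[\{\hat f(X_{k,0})-e^{-\sigma_k^2/(2\tau)}\}^2\mid\mathcal F_p\big]=O_{\mathbb P}\big(\tau^{-2\ell}+\tau^{2\ell}/p\big).$$

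For $\ell=1$ and $\tau=p^{1/4}$, the score $2\tau(1-\hat f)$ therefore piles each class at its residual variance $\sigma_k^2$, with mean squared error $O_{\mathbb P}(p^{-1/2})$. Step 1 estimates these pile locations consistently.

## 4 Radial Kernels: Barrier and Smoothness

### 4.1 A square-root law

A general radial kernel can combine arbitrarily many bandwidths. The next theorem shows that this freedom improves neither the rate nor the required sample size. The infimum allows $\rho$ to depend on $p$, the training data and the true parameters.

**Theorem 2 (The best radial kernel).** *Under Assumption 1,*

$$\inf_\rho\mathcal V^\star(\mathsf k_\rho)\asymp_{\mathbb P}\frac1{1+p\,\Delta^2\,\mathbf 1\{N\ge r+2\}+\sqrt p\,\delta^2\,\mathbf 1\{N\ge N_\star\}}. \tag{4}$$

*The same relation holds with the infimum restricted to Gaussian kernels. For every fixed $\rho$, by contrast, $\mathcal V^\star(\mathsf k_\rho)\asymp_{\mathbb P}1$.*

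The mean term in (4) is attained by nearly linear scores and corresponds to the second data piling of Chang et al. (2021). The variance term has only $\sqrt p$ in place of $p$.

Three inequalities explain the square root. Normalize $\|\alpha\|=1$. Residual noise forces the within-class standard deviation to be at least of order $\rho_1/\sqrt p$, where $\rho_1$ measures the slope of the kernel profile. Positive definiteness forces it to be at least of order $\mathcal E$, a Fourier energy of the coefficients. The separation produced by the variance gap is at most of order $\delta\sqrt{\rho_1\mathcal E}$, and hence at most of order $\delta p^{1/4}$ standard deviations.

This loss is specific to radial kernels. The following kernel belongs to the class considered by Anonymous (2026), but is not translation invariant.

**Proposition 2 (A quadratic kernel avoids the barrier).** *Suppose Assumption 1 holds with $\Delta=0$, $\delta>0$ and $N\ge N_\star$. For*

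$$\mathsf q(X,X')=\{\|X\|^2\|X'\|^2+(X^\top X')^2\}/p^2,$$

*we have $\mathcal V^\star(\mathsf q)=O_{\mathbb P}\{1/(p\delta^2)\}$.*

This is the rate of the oracle score $\|(I-UU^\top)X\|^2$. When $\Delta=0$ and $p^{-1/2}\ll\delta\lesssim p^{-1/4}$, one fixed quadratic kernel admits test piling and no sequence of radial kernels does.

### 4.2 Effect of kernel smoothness

Up to a constant factor, the Matérn kernel $\mathsf m_{\nu,\tau}$ with smoothness $\nu>0$ corresponds to

$$\rho(dt)=\tau^{-\nu}t^{-\nu-1}e^{-\nu/(\tau t)}\,dt.$$

**Theorem 3 (Smoothness thresholds).** *Suppose Assumption 1 holds with $\Delta=0$, $\delta$ bounded away from zero, and $N\ge N_\star$. For fixed $\nu\ne3$,*

$$\inf_{\tau>0}\mathcal V^\star(\mathsf m_{\nu,\tau})\asymp_{\mathbb P}\begin{cases}1,&\nu<2,\\ (\log p)^{-2},&\nu=2,\\ p^{-(\nu-2)/(\nu-1)},&2<\nu<3,\\ p^{-1/2},&\nu>3.\end{cases}$$

Thus the Laplace ($\nu=1/2$) and Matérn-$3/2$ kernels fail at every bandwidth. The Matérn-$5/2$ kernel admits piling, with best rate $p^{-1/3}$.

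## 5 Conclusion

Tuning the bandwidth removes the critical-spike obstruction with a fixed training sample. For variance differences it works only within a window, and the resulting $p^{-1/2}$ rate is optimal among all radial kernels. These results describe the best score in each empirical span, which need not be the kernel maximal data piling score or pile the training data exactly. We have treated two classes with spherical Gaussian residuals. General residual laws and the exact rate at $\nu=3$ are not covered.

## A Technical Details

### A.1 Reduction to a regular training sample

Put $\epsilon=p^{-1/2}$ and $s_k=\sigma_k^2$. After a rotation, write $x=X/\sqrt p=(z,w)\in\mathbb R^r\times\mathbb R^{p-r}$. In class $k$, the components are independent and $w\sim N(b_k,s_kI/p)$, with $\|b_1-b_2\|^2=\Delta$. Uniformly in $p$, the vector $z$ has bounded moments and a density bounded below on every bounded set.

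Let $\mathcal P_a$ denote the polynomials on $\mathbb R^r$ of degree at most $a$, and let $\nabla^2$ be the Laplacian. For a finite-dimensional polynomial space $V$, evaluation at $z_1,\dots,z_N$ has rank $\min(\dim V,N)$ outside a proper algebraic set. Indeed, maximal rank is obtained by choosing each point outside the zero set of a nonzero member of $V$ that vanishes at the earlier points, for as long as one exists.

Call $(z_1,\dots,z_N)$ *regular* if the points are distinct and the following conditions hold.

- Evaluation has maximal rank on each $\mathcal P_a$ with $a\le2N$, on the harmonic polynomials in $\mathcal P_2$, and on $\{\pi\in\mathcal P_{2\ell_N+2}:(\nabla^2)^{\ell_N+1}\pi=0\}$.
- If $N\ge r+2$, the two class indicators and the $r$ coordinates are linearly independent as vectors indexed by $j$.
- If $N\ge N_\star$, the vector $(\lim_p(\|b_{y_j}\|^2+s_{y_j}))_j$ and the evaluations of the monomials of degrees one and two are linearly independent.

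The last two conditions also fail only on proper algebraic sets. To satisfy the second, put one point of each class at the origin and $r$ others at a basis. To satisfy the third, put $z_1=0$ and choose the others generically.

The training configuration converges in law to an absolutely continuous limit. Given $\gamma>0$, it therefore lies in a fixed compact set $\mathcal Z$ of regular configurations with probability at least $1-\gamma/2$ for large $p$. By Chebyshev's inequality, with probability at least $1-\gamma/2$ the residuals $e_j=w_j-b_{y_j}$ satisfy

$$|e_i^\top e_j-s_{y_j}\mathbf 1\{i=j\}|+|e_j^\top b_k|\le C\epsilon\quad\text{for all }i,j,k. \tag{5}$$

**All remaining arguments condition on a training sample in these two events, with $p$ large.** Constants in $\lesssim$ and $O(\cdot)$ depend on $\gamma$ and the model, but not on $p$, $\rho$, $\tau$ or $\alpha$. By compactness, the nonzero singular values of the evaluation maps above are bounded below.

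Let $\|\cdot\|_k$ be the $L^2$ norm under the class-$k$ test law, and put $d_{kl}=s_k+s_l+\|b_k-b_l\|^2$. By (5),

$$\big\|\,\|w-w_j\|^2-d_{ky_j}\big\|_k\lesssim\epsilon. \tag{6}$$

For a score $f$, write $S=(C_1+C_2)^{1/2}$ and $D=|m_1-m_2|$. If $S=0$, then $f$ is constant and we set $D/S=0$. With $R=\sup_\alpha D/S$, we have

$$\mathcal V^\star\asymp(1+R)^{-2}.$$

We will repeatedly use the fact that a score with $S\lesssim u$ and $D\ge v-Cu$ gives $1+R\gtrsim v/u$. Finally, put

$$M_0=\sum_j\alpha_j,\qquad M_1=\sum_j\alpha_jz_j,\qquad M_2=\sum_j\alpha_jz_jz_j^\top.$$

### A.2 An inequality for all radial kernels

An atom of $\rho$ at zero only adds a constant to $f$, so we discard it. With $g_t(z)=e^{-t\|z\|^2/2}$,

$$F_k(z):=\mathbb E_k[f\mid z]=\sum_j\alpha_j\int c_{kj}(t)\,g_t(z-z_j)\,\rho(dt),$$

where

$$c_{kj}(t)=\Big(1+\frac{ts_k}p\Big)^{-(p-r)/2}\exp\Big\{-\frac{t\|w_j-b_k\|^2}{2(1+ts_k/p)}\Big\}.$$

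Expanding the logarithm and using (5) gives

$$\log c_{kj}(t)=-td_{ky_j}/2+O(t\epsilon),\qquad 0\le t\le\sqrt p. \tag{7}$$

Conditioning reduces variance, and the density of $z$ is locally bounded below. Hence, for each fixed ball $B$ with Lebesgue measure,

$$\|F_k-m_k\|_{L^2(B)}\lesssim S. \tag{8}$$

For $T\ge1$ and $\omega_t\sim N_r(0,tI_r)$, define

$$\rho_a=\int_{(0,T]}t^a\rho(dt),\qquad H=\max_{k,j}|\alpha_j|\int_{(T,\infty)}c_{kj}(t)\,t^{-r/2}\rho(dt),$$

$$P_t(\omega)=\sum_j\alpha_je^{-ts_{y_j}/2}e^{\mathrm i\omega^\top z_j},\qquad \mathcal E=\int_{(0,T]}t\,\mathbb E|P_t(\omega_t)|^2\,\rho(dt).$$

The part of $F_k$ arising from $t>T$ has $L^1(\mathbb R^r)$ norm $O(H)$.

**Lemma 1.** *There is a constant $T\ge1$ such that, for every $\rho$ and every unit vector $\alpha$,*

$$\epsilon\rho_1+\rho_N+H+\mathcal E\lesssim S, \tag{9}$$

$$D\lesssim S+\Delta\rho_1+\delta\sqrt{\rho_1\mathcal E}. \tag{10}$$

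*Proof.* **Step 1: residual noise.** Completing the square in the Gaussian integral gives

$$\operatorname{Cov}_1(w,f)=\frac{s_1}p\sum_j\alpha_j\lambda_j(w_j-b_1),\qquad \lambda_j=\int\frac{t\,c_{1j}(t)}{1+ts_1/p}\,\mathbb E_1g_t(z-z_j)\,\rho(dt).$$

For any fixed $T$, (7) implies $\lambda_j\gtrsim\rho_1$. By (5), the Gram matrix of the vectors $w_j-b_1$ equals $\operatorname{diag}(s_{y_j})$ plus a positive-semidefinite matrix plus $O(\epsilon)$. Its smallest eigenvalue is thus bounded below. Bessel's inequality $C_1\ge(p/s_1)\|\operatorname{Cov}_1(w,f)\|^2$ now yields $\epsilon\rho_1\lesssim S$.

**Step 2: narrow components.** Let $d_0>0$ bound all distances $\|z_i-z_j\|$, $i\neq j$, from below on $\mathcal Z$. Take a smooth even probability density $\chi_0$ supported in the centered ball of radius $d_0/4$. Put $\chi=\chi_0*\chi_0$ and $\eta_q=(-\nabla^2)^q\chi$ for $q\in\{1,N\}$.

The Fourier transforms satisfy $0\le\hat\chi\le1$ and $\hat\eta_q(\omega)=\|\omega\|^{2q}\hat\chi(\omega)$. Hence $\int\eta_q=0$ and $\eta_q(0)>0$. Define

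$$A^q_{ij}(t)=\int\eta_q(z-z_i)g_t(z-z_j)\,dz=\mathbb E\big[\hat\eta_q(\omega_t)e^{\mathrm i\omega_t^\top(z_i-z_j)}\big].$$

The second expression shows that $A^q(t)\succeq0$ and $|A^q_{ij}(t)|\lesssim t^q$. The first shows that $t^{r/2}A^q_{ii}(t)\to(2\pi)^{r/2}\eta_q(0)$ as $t\to\infty$, and that $|A_{ij}^q(t)|\lesssim e^{-td_0^2/8}$ for $i\ne j$. So there are constants $\kappa,T_0>0$ with

$$t^{r/2}A_{ii}^q(t)\ge\kappa,\qquad t^{r/2}|A_{ij}^q(t)|\le e^{-\kappa t}\qquad(i\ne j,\ t\ge T_0). \tag{11}$$

By (7), there is also a constant $C_0$ such that $C_0^{-1}\le c_{kj}(t)e^{td_{ky_j}/2}\le C_0$ for $t\le\sqrt p$. Fix $T\ge\max(1,T_0)$ with $NC_0^2e^{-\kappa T}\le\kappa/2$.

Let $(k,i)$ attain the maximum defining $H$. By (8), $\int F_k(z)\eta_N(z-z_i)\,dz=O(S)$. The range $t\le T$ contributes $O(\rho_N)$. On $t>T$, the term $j=i$ has absolute value at least $\kappa H$, while the other terms total at most $\kappa H/2$. Since $\rho_N\le T^{N-1}\rho_1$, Step 1 gives

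$$H\lesssim S+\rho_N\lesssim\sqrt p\,S. \tag{12}$$

**Step 3: pairing the score with its coefficients.** By (8),

$$\int Q(t)\,\rho(dt)=\sum_i\alpha_i\int F_{y_i}(z)\eta_1(z-z_i)\,dz=O(S),$$

where $Q(t)=\sum_{i,j}\alpha_i\alpha_jc_{y_ij}(t)A^1_{ij}(t)$. Put $u_j=\alpha_je^{-ts_{y_j}/2}$, and consider three ranges of $t$.

For $t>\sqrt p$, the diagonal terms of $Q$ are nonnegative. By (11) and (12), the off-diagonal terms integrate to at most $N^2e^{-\kappa\sqrt p}H=O(S)$ in absolute value.

For $T<t\le\sqrt p$, we use $d_{kk}=2s_k$ and $d_{kl}\ge s_k+s_l$ to obtain

$$t^{r/2}Q(t)\ge(\kappa/C_0-NC_0e^{-\kappa T})\|u\|^2\ge0.$$

For $t\le T$, (7) gives

$$Q(t)=\sum_{i,j}u_iu_j\,e^{-t\|b_{y_i}-b_{y_j}\|^2/2}A_{ij}^1(t)+O(t\epsilon).$$

The $2\times2$ matrix $(e^{-t\|b_k-b_l\|^2/2}-\tfrac12)_{k,l}$ is positive semidefinite. By the Schur product theorem, the sum is at least $\tfrac12u^\top A^1(t)u$. Combining the three ranges with Step 1 yields

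$$\int_{(0,T]}\mathbb E\big[\hat\eta_1(\omega_t)|P_t(\omega_t)|^2\big]\,\rho(dt)\lesssim S. \tag{13}$$

**Step 4: removing the weight.** We claim that, for $0<t\le T$,

$$\mathbb E\big[\hat\eta_1(\omega_t)|P_t(\omega_t)|^2\big]\gtrsim t\,\mathbb E|P_t(\omega_t)|^2\gtrsim t^N. \tag{14}$$

Here $\|u\|\asymp1$. Let $\Pi$ be the Taylor polynomial of degree $N-1$ of $v\mapsto P_t(\sqrt t\,v)$, and let $\|\Pi\|$ be the norm of its coefficients. Up to fixed nonzero factors, these coefficients are $t^{a/2}\sum_ju_j\pi(z_j)$, where $\pi$ is a monomial of degree $a\le N-1$. Evaluation on $\mathcal P_{N-1}$ is surjective, so $\|\Pi\|\gtrsim t^{(N-1)/2}$. The Taylor remainder is therefore

$$O(t^{N/2}\|v\|^N)=O(\sqrt t\,\|\Pi\|\,\|v\|^N).$$

By equivalence of norms on polynomials, for $t$ below a small constant $t_0$,

$$\mathbb E|P_t(\sqrt t\zeta)|^2\asymp\|\Pi\|^2\asymp\mathbb E\big[\|\zeta\|^2\mathbf 1\{\|\zeta\|\le1\}|P_t(\sqrt t\zeta)|^2\big].$$

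Also $\hat\eta_1(\sqrt t\,v)\ge t\|v\|^2/2$ for $\|v\|\le1$ and small $t$. This proves (14) for $t\le t_0$.

For $t\in[t_0,T]$, both expectations in (14) are positive-definite quadratic forms in $u$, because exponentials with distinct frequencies are linearly independent on every open set. Compactness of $[t_0,T]\times\mathcal Z$ proves the claim there.

Now (13) and (14) give $\rho_N\lesssim\mathcal E\lesssim S$. Then (12) gives $H\lesssim S$, completing (9).

**Step 5: class separation.** By (8), $m_1-m_2=\int(F_1-F_2)\chi+O(S)$. The range $t>T$ contributes $O(H)$. For $t\le T$,

$$c_{1j}(t)-c_{2j}(t)=(e^{-ts_1/2}-e^{-ts_2/2})e^{-ts_{y_j}/2}+O\{t(\Delta+\epsilon)\},$$

and $\int\chi(z)g_t(z-z_j)\,dz=\mathbb E[\hat\chi(\omega_t)e^{\mathrm i\omega_t^\top z_j}]$. Hence

$$D\lesssim S+H+(\Delta+\epsilon)\rho_1+\delta\int_{(0,T]}t\,\mathbb E|P_t(\omega_t)|\,\rho(dt).$$

Cauchy–Schwarz and (9) give (10). □

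Since $\mathcal E\lesssim\rho_1$ and both gaps are bounded, (10) also implies

$$D\lesssim S+\rho_1\qquad(\|\alpha\|=1). \tag{15}$$

### A.3 Proof of Theorem 1

*Proof.* Put $h=1/\tau$. If $h>1$, then $\rho_1\le\rho_N$, so (9) and (15) give $R\lesssim1$. Both sides of (3) then have order one. Assume from now on that $h\le1$.

For any coefficient vector, define

$$\beta_j=\alpha_je^{-h(\|z_j\|^2+s_{y_j})/2},\qquad \Phi(z)=e^{-h\|z\|^2/2}\sum_j\beta_je^{hz^\top z_j}.$$

Then $\|\beta\|\asymp\|\alpha\|$. We record an approximation that holds for any $\Delta$. Use (6), the Lipschitz property of $e^{-u}$ on $u\ge0$, and $\|g_h(z-z_j)-1\|_k\lesssim h$. These give

$$\|f-e^{-hs_k/2}\Phi-\theta_k\|_k\lesssim\|\beta\|(h\epsilon+h^2\Delta),\qquad|\theta_k|\lesssim\|\beta\|h\Delta, \tag{16}$$

where $\theta_k=\sum_j\alpha_j\{e^{-hd_{ky_j}/2}-e^{-h(s_k+s_{y_j})/2}\}$ is a constant.

Now let $\Delta=0$ and $E_\ell=h^\ell+\epsilon h^{-\ell}$. It suffices to prove

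$$1+R\asymp1+\delta\big/\min_{\ell\le\ell_N}E_\ell.$$

**Construction.** For $\ell\le\ell_N$, evaluation on $\mathcal P_{2\ell}$ is injective. The equations

$$\sum_j\beta_j\pi(z_j)=\mathbb E\pi(\sqrt\tau\zeta),\qquad\pi\in\mathcal P_{2\ell},$$

are therefore solvable, and the minimum-norm solution has $\|\beta\|\lesssim\tau^\ell$.

Put $v=h\|z\|^2/2$. The Taylor polynomial of degree $2\ell$ of $\sum_j\beta_je^{hz^\top z_j}$ is then $\sum_{a\le\ell}v^a/a!$, which differs from $e^v$ by at most $v^{\ell+1}e^v$. The Taylor remainder is $O\{\tau^\ell(h\|z\|)^{2\ell+1}e^{Ch\|z\|}\}$, and $e^{Ch\|z\|-v}\lesssim1$. Thus

$$|\Phi(z)-1|\lesssim h^{\ell+1}(1+\|z\|)^{2\ell+2}\qquad(z\in\mathbb R^r). \tag{17}$$

By (16), $\|f-e^{-hs_k/2}\|_k\lesssim hE_\ell$. Hence $S\lesssim hE_\ell$ and $D\ge c\delta h-ChE_\ell$, so $1+R\gtrsim\delta/E_\ell$.

**Converse.** Let $f$ be arbitrary. Since $h\le T$, (9) and homogeneity give

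$$\|\beta\|(h\epsilon+h^N)\lesssim S. \tag{18}$$

By (16), $\|\Phi-e^{hs_k/2}m_k\|_{L^2(B)}\lesssim S$ for both classes, with $B$ the unit ball. Writing $\varphi=e^{hs_1/2}m_1$, we obtain $m_k=e^{-hs_k/2}\varphi+O(S)$ and

$$D\lesssim\delta h|\varphi|+S.$$

The case $\varphi=0$ is immediate. Otherwise rescale so that $\varphi=1$. It remains to show $S\gtrsim h\min_\ell E_\ell$.

Since $\|\Phi\|_{L^2(B)}\lesssim\|\beta\|$, we have $1\lesssim\|\beta\|+S$. With (18), this gives $h^N\lesssim S$. Moreover,

$$\Big\|\sum_j\beta_je^{hz^\top z_j}-e^{h\|z\|^2/2}\Big\|_{L^2(B)}\lesssim S,\qquad e^{h\|z\|^2/2}=\mathbb Ee^{hz^\top\sqrt\tau\zeta}.$$

Expand through degree $2N-1$ in $z$. The remainder is $O(\|\beta\|h^{2N}+h^N)=O(S)$. Comparing coefficients shows that every $\pi\in\mathcal P_a$ with bounded coefficients and $a\le2N-1$ satisfies

$$\Big|\sum_j\beta_j\pi(z_j)-\mathbb E\pi(\sqrt\tau\zeta)\Big|\lesssim\tau^aS. \tag{19}$$

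This covers $a\le2\ell_N+2$, because $2\ell_N+1\le N$. Taking $\pi=\|z\|^{2\ell}$ gives

$$\tau^\ell\lesssim\|\beta\|+\tau^{2\ell}S\qquad(\ell\le\ell_N). \tag{20}$$

Next put $q=\ell_N+1$. The space $\{\pi\in\mathcal P_{2q}:(\nabla^2)^q\pi=0\}$ has dimension $\binom{r+2q}r-1\ge N$. By regularity, it contains a $\pi_0$ with bounded coefficients that agrees with $\|z\|^{2q}$ at every $z_j$. For $\pi=\|z\|^{2q}-\pi_0$, the sum in (19) vanishes, whereas

$$\mathbb E\pi(\sqrt\tau\zeta)=\sum_{a\le q}\frac{\tau^a}{2^aa!}\big((\nabla^2)^a\pi\big)(0)=\tau^q\,\mathbb E\|\zeta\|^{2q}+O(\tau^{q-1}).$$

Thus $S\gtrsim h^{\ell_N+1}$ when $\tau$ exceeds a constant. For bounded $\tau$, the same conclusion follows from $h^N\lesssim S$.

Fix a sufficiently small $c>0$, and let $\ell\in\{0,\dots,\ell_N\}$ be the least integer with $S\ge ch^{\ell+1}$. If $\ell=0$, then $S\gtrsim hE_0$. Otherwise $S<ch^\ell$, and (20) forces $\|\beta\|\gtrsim\tau^\ell$. Then (18) gives $S\gtrsim\epsilon h^{1-\ell}$, and so $S\gtrsim hE_\ell$. □

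### A.4 Proof of Proposition 1

*Proof.* Since $b_1=b_2$, centering removes the common off-spike mean. Consider the $(n_k-1)$-dimensional space of class-$k$ contrasts. By (5), the centered block acts on it as $s_kI+O(\epsilon)$ plus a positive-semidefinite matrix of rank at most $r<n_k-1$. Hence $\hat\sigma_k^2=s_k+O(\epsilon)$.

Let $Z$ and $\hat Z$ have rows $(z_j-\bar z)^\top$ and $\hat z_j^\top$, where $\bar z$ is the pooled mean. The matrix in Step 2 of the construction is $ZZ^\top+O(\epsilon)$. Regularity bounds the smallest singular value $\varsigma$ of $Z$ from below, so $\hat Z$ exists and $\hat Z\hat Z^\top=ZZ^\top+O(\epsilon)$. Lemma 5.4 of Tu et al. (2016) states that, for $N\times r$ matrices,

$$\min_{\Omega^\top\Omega=I_r}\|\hat Z-Z\Omega\|_F^2\le\frac{\|\hat Z\hat Z^\top-ZZ^\top\|_F^2}{2(\sqrt2-1)\varsigma^2}.$$

Thus $\hat z_j=\Omega^\top(z_j-\bar z)+O(\epsilon)$ for some orthogonal $\Omega$.

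Evaluation on $\mathcal P_{2\ell}$ remains uniformly injective under bounded rigid motions and small perturbations. Therefore $\|\beta\|\lesssim\tau^\ell$, and (17) holds for the function $\hat\Phi$ built from the $\hat z_j$. With $z'=\Omega^\top(z-\bar z)$, (6) gives

$$\big\|\,\|x-x_j\|^2-\|z'-\hat z_j\|^2-s_k-\hat\sigma_{y_j}^2\big\|_k\lesssim\epsilon.$$

Consequently $\|\hat f-e^{-hs_k/2}\hat\Phi(z')\|_k\lesssim\tau^\ell h\epsilon$. Together with (17), this yields $\|\hat f-e^{-hs_k/2}\|_k\lesssim hE_\ell$. □

### A.5 Proof of Theorem 2

*Proof.* **Bounds for every radial kernel.** Normalize $\|\alpha\|=1$. Lemma 1 gives $\rho_1\lesssim\sqrt p\,S$ and $\mathcal E\lesssim S$, so

$$D\lesssim(1+\sqrt p\,\Delta+p^{1/4}\delta)\,S.$$

This is the required bound when $N\ge N_\star$.

For smaller samples, put $S'=(1+\sqrt p\,\Delta)S$ and $u_{kj}(z)=\|z-z_j\|^2+s_k+s_{y_j}$. Define the polynomial

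$$W_k=\rho_0M_0-\frac{\rho_1}2\sum_j\alpha_ju_{kj}+\frac{\rho_2}8\sum_j\alpha_ju_{kj}^2. \tag{21}$$

By (7) and Taylor's theorem, $\|F_k-W_k\|_{L^1(B)}\lesssim H+(\Delta+\epsilon)\rho_1+\rho_3$. Hence (8) and (9) give

$$\|W_k-m_k\|_{L^1(B)}\lesssim S'+\rho_3. \tag{22}$$

Every nonconstant coefficient of $W_1$ is thus $O(S'+\rho_3)$. Its quadratic coefficients give $\rho_1|M_0|\lesssim S'+\rho_2$, since $\rho_3\le T\rho_2$. Also $W_1-W_2=O(\rho_1|M_0|+\rho_2)$ on $B$. For every $N$, we conclude that

$$D\lesssim S'+\rho_2. \tag{23}$$

Suppose $N<N_\star$. The quartic and cubic parts of $W_1$ are $\rho_2M_0\|z\|^4/8$ and $-\rho_2\|z\|^2M_1^\top z/2$. Its quadratic part is $\rho_2z^\top M_2z/2$ plus a multiple of $\|z\|^2$. With $M_2^\circ$ the traceless part of $M_2$, it follows that

$$\rho_2\,\|(M_0,M_1,M_2^\circ)\|\lesssim S'+\rho_3.$$

These moments are the pairings of $\alpha$ with the harmonic polynomials in $\mathcal P_2$. That space has dimension $N_\star-1\ge N$, so regularity bounds the displayed norm from below. Thus $\rho_2\lesssim S'+\rho_3$.

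Because $N\ge4$, we have $t^3\le ct^2+c^{3-N}t^N$ for all $c,t>0$. Choosing $c$ small and using $\rho_N\lesssim S$ gives $\rho_2\lesssim S'$. By (23), $D\lesssim S'$.

Suppose further that $N\le r+1$. A first-order expansion that retains $d_{1y_j}$ gives, in $L^1(B)$,

$$F_1=\text{constant}-\frac{\rho_1}2\big(M_0\|z\|^2-2M_1^\top z\big)+O(S+\rho_2).$$

Evaluation on $\mathcal P_1$ is now surjective, so $\|(M_0,M_1)\|\gtrsim1$. By (8), $\rho_1\lesssim S+\rho_2$. The inequality $t^2\le ct+c^{2-N}t^N$ then gives $\rho_1\lesssim S$, and (15) gives $D\lesssim S$.

For a fixed $\rho$, the numbers $\rho_1$ and $\rho_N$ are either both zero or both positive constants. Hence (9) and (15) give $D\le C_\rho S$, which proves the last assertion of the theorem.

**Attainment by Gaussian kernels.** If $N\ge r+2$, regularity provides a bounded $\alpha$ with $M_1=0$ and with class sums $1$ and $-1$. Take $\tau=\sqrt p$. Then, in $\|\cdot\|_k$,

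$$\tau f=-\frac12\sum_j\alpha_j\|x-x_j\|^2+O(\epsilon)=w^\top\sum_j\alpha_jw_j-\frac12\sum_j\alpha_j\|x_j\|^2+O(\epsilon).$$

By (5), the score $\tau f$ has $S\lesssim\epsilon$ and $D\ge\Delta-C\epsilon$. Hence $1+R\gtrsim\sqrt p\,\Delta$.

If $N\ge N_\star$, use the construction in Section A.3 with $\ell=1$ and $h=p^{-1/4}$. By (16) and (17),

$$S\lesssim h^2+h\Delta,\qquad D\ge c\delta h-C(h^2+\Delta).$$

When $\Delta\le c'\delta h$ for a small constant $c'$, this gives $1+R\gtrsim p^{1/4}\delta$. Otherwise $\sqrt p\,\Delta\gtrsim p^{1/4}\delta$, and the preceding construction suffices because $N_\star\ge r+2$. The better of the two scores attains (4). □

### A.6 Proof of Proposition 2

*Proof.* Write $b=b_1=b_2$. By (5) and the third regularity condition, there is a bounded $\alpha$ with

$$\sum_j\alpha_j\|w_j\|^2=r+1,\qquad M_1=0,\qquad M_2=-I_r.$$

In particular, $\sum_j\alpha_j\|x_j\|^2=1$. Under either class, $x^\top x_j=z^\top z_j+\|b\|^2+O(\epsilon)$ in $L^4$. Hence, in $\|\cdot\|_k$,

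$$f=\|x\|^2-\|z\|^2+M_0\|b\|^4+O(\epsilon)=s_k+\|b\|^2+M_0\|b\|^4+O(\epsilon).$$

Thus $S\lesssim\epsilon$ and $D\ge\delta-C\epsilon$, so $1+R\gtrsim\sqrt p\,\delta$. □

### A.7 Proof of Theorem 3

*Proof.* Constants may now depend on $\nu$. With $\Delta=0$, (9) and (23) give

$$1+R\lesssim1+\frac{\rho_2}{\rho_N+\epsilon\rho_1}. \tag{24}$$

First let $h=1/\tau\ge1$. The ratio $\rho_N/\rho_2$ is the mean of $t^{N-2}$ under the density proportional to $t^{1-\nu}e^{-\nu h/t}$ on $(0,T]$. Increasing $h$ reweights this density by an increasing function of $t$, so the ratio is at least its value at $h=1$. Hence $R\lesssim1$.

For $h\le1$, direct integration gives $\rho((T,\infty))\asymp h^\nu$ and

$$\rho_a\asymp h^{\min(a,\nu)}\quad(a\ne\nu),\qquad \rho_\nu\asymp h^\nu\log(e/h).$$

Recall that $N\ge4$. The fraction in (24) therefore behaves as follows.

- For $\nu<2$, it is bounded.
- For $\nu=2$, it has order $\log(e/h)/(1+\epsilon/h)$. Its maximal order is $\log p$, attained at $h=\epsilon$.
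- For $2<\nu<3$, it has order $(h^{\nu-2}+\epsilon/h)^{-1}$. Its maximal order is $\epsilon^{-(\nu-2)/(\nu-1)}$, attained at $h=\epsilon^{1/(\nu-1)}$.

These facts prove the lower bounds on $\mathcal V^\star$ for $\nu<3$. For $\nu>3$, the lower bound follows from Theorem 2.

For attainment when $\nu\ge2$, use the bandwidths just identified, and $h=\sqrt\epsilon$ if $\nu>3$. In each case $\lambda=\rho_2/\rho_1\to0$. Put

$$v_j=\|z_j\|^2+s_{y_j},\qquad V_0=\sum_j\alpha_jv_j,\qquad V_1=\sum_j\alpha_jv_jz_j,$$

and impose the linear equations

$$M_0=\lambda(1+V_0/2),\qquad M_1=\lambda V_1/2,\qquad M_2=I_r.$$

Since $N\ge N_\star$, the map $\alpha\mapsto(M_0,M_1,M_2)$, with $M_2$ symmetric, is uniformly surjective. The equations are an $O(\lambda)$ perturbation of this map, so they have a bounded solution.

Write $a=\|z\|^2+s_k$, so that $u_{kj}=a-2z^\top z_j+v_j$. Substitution into (21) gives

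$$W_k=c_0-\frac{\rho_2s_k}2+\frac{\rho_2}8\big(M_0a^2-4a\,M_1^\top z\big),$$

where $c_0$ depends on neither $k$ nor $z$. The last term is $O(\rho_2\lambda)$ in $\|\cdot\|_k$, and $\rho_2\lambda\le\rho_3$ by Cauchy–Schwarz.

Put $\rho_3^+=\rho_3+\rho((T,\infty))$. Taylor's theorem and (6) give $\|f-W_k\|_k\lesssim\rho_3^++\epsilon\rho_1$. Therefore

$$1+R\gtrsim\frac{\delta\rho_2}{\rho_3^++\epsilon\rho_1}.$$

For $2\le\nu<3$, we have $\rho_3^+\asymp h^\nu\asymp\rho_N$, so this matches (24). For $\nu>3$, the right-hand side has order $(h+\epsilon/h)^{-1}\asymp p^{1/4}$, which matches Theorem 2. □
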